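# SHARP SMOOTHNESS AND APPROXIMATION EXPONENTS FOR SOLUTION PATHS OF POSITIVE DEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the right-hand side of a positive definite linear complementarity problem move along a segment of unit Euclidean length. By Lipschitz continuity, $O(1/\varepsilon)$ linear pieces follow the solution to Euclidean accuracy $\varepsilon$. We find the best exponent in bounds of this kind that do not depend on the number of variables. For symmetric matrices with eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$, where $\kappa>1$ is fixed, the worst case requires $\varepsilon^{-1/s+o(1)}$ pieces, with $s=1+(2/\pi)\arctan\kappa^{-1/2}$. The same $s$ is the threshold for dimension-free $L^2$ Sobolev estimates of the solution path. The lower bound holds for approximation from arbitrary linear subspaces. There is a version for nonsymmetric positive definite matrices, in which hidden $Z$-matrices attain the exponent. Both bounds rest on the best constant in the inequality between the Sobolev seminorms of $|f|$ and $f$ on the line, which we determine for orders between $1$ and $3/2$.

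**Key words.** linear complementarity problems, Lipschitz continuity, parametric programming, fractional Sobolev spaces, lower bounds

**AMS subject classifications.** 90C33, 90C31, 41A46, 46E35

## 1. Introduction

This work asks how much more than Lipschitz continuity can be guaranteed, uniformly in the dimension, for the solution of the linear complementarity problem $(M,q)$:

$$Mx+q\ge 0,\qquad x\ge 0,\qquad x(Mx+q)=0. \tag{1.1}$$

Let $M$ be an $n\times n$ $P$-matrix, and let $x(t)$ solve (1.1) for $q(t):=(1-t)q^1+tq^2$, $0\le t\le1$. Mangasarian and Shiau [12, Lemma 3.1, Thm. 3.3] proved Lipschitz continuity by cutting $[0,1]$ into finitely many intervals, on each of which $q(t)$ stays in one complementary cone. On each such interval $x(t)$ is affine. The number of intervals can be exponential in $n$, so we allow a Euclidean error $\varepsilon$ and define:

- $N(\varepsilon)$, the least number of intervals in a partition of $[0,1]$ for which the piecewise linear interpolant of $x$ is everywhere within $\varepsilon$ of $x$;
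- $D(\varepsilon)$, the least dimension of a linear subspace that is within $\varepsilon$ of every $x(t)$.

Clearly $D(\varepsilon)\le N(\varepsilon)+1$. For $0<\theta<\pi/2$, let $\mathcal M(\theta)$ be the class of real square matrices, of all orders, such that

$$2\,yMy\ge\cos\theta\,(\|y\|^2+\|My\|^2)\quad\text{for all }y. \tag{1.2}$$

These matrices are positive definite, and every positive definite matrix, symmetric or not, lies in some $\mathcal M(\theta)$. A symmetric matrix lies in $\mathcal M(\theta)$ exactly when its eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$, where $\kappa>1$ and $\cos\theta=2\sqrt\kappa/(1+\kappa)$. Thus, up to scaling, the symmetric members are the symmetric positive definite matrices of condition number at most $\kappa$.

Let $N_\theta(\varepsilon)$ and $D_\theta(\varepsilon)$ be the suprema of $N(\varepsilon)$ and $D(\varepsilon)$ over $M\in\mathcal M(\theta)$ and $\|q^2-q^1\|\le1$. Lipschitz continuity gives $N_\theta(\varepsilon)=O(1/\varepsilon)$. We prove that

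$$\lim_{\varepsilon\to0}\frac{\log N_\theta(\varepsilon)}{\log(1/\varepsilon)}=\lim_{\varepsilon\to0}\frac{\log D_\theta(\varepsilon)}{\log(1/\varepsilon)}=\frac1{s_\theta},\qquad s_\theta:=\frac32-\frac\theta\pi=1+\frac2\pi\arctan\frac1{\sqrt\kappa}. \tag{1.3}$$

The exponent tends to $2/3$ as $\kappa\to1$, equals $3/4$ at $\kappa=3$, and tends to $1$ as $\kappa\to\infty$. The choice of norm matters. In the $\infty$-norm, the matrix $M=I$ with the path $x_i(t)=(t-i/n)_+$ already requires order $1/\varepsilon$ intervals for large $n$.

Later work such as [5] gave sharper Lipschitz constants than [12], which does not affect the order $1/\varepsilon$. Murty [15] showed that a line can cross exponentially many complementary cones, and Mairal and Yu [10] proved an exponential lower bound for lasso paths. An algorithm that enumerates the pieces is given in [6]. For approximate paths, [7] and [10] obtain $O(\eta^{-1/2})$ pieces for an objective gap $\eta$. Under strong convexity this gap guarantees a distance of order $\eta^{1/2}$, so the order is again $1/\varepsilon$. The quantity $D(\varepsilon)$ limits reduced basis methods such as that of [8]. We know of no earlier dimension-free bound for $\mathcal M(\theta)$ with exponent below $1$.

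Our main tool is the map $f\mapsto|f|$ on the Sobolev space $H^s$, $1<s<3/2$. Its boundedness is due to Bourdaud and Meyer [4] and Oswald [17]; see also Savaré [18]. Musina and Nazarov [16] showed that it increases the seminorm of a function that changes sign. We need the exact constant, which to our knowledge is new.

The results are arranged as follows. Theorem 2.2 gives this constant. Theorem 3.1 deduces a dimension-free $H^s$ estimate for $M\in\mathcal M(\theta)$ and $1<s<s_\theta$, and Theorem 3.2 turns it into the upper bound in (1.3). Proposition 3.3 shows that under uniform row and column diagonal dominance the worst-case order is $\varepsilon^{-2/3}$ instead. Theorem 4.3, the principal result, constructs problems that give the lower bound in (1.3). Their matrices may be taken either symmetric or triangular, and their order is polynomial in $1/\varepsilon$. We do not determine the factor $\varepsilon^{o(1)}$ left open by (1.3), nor do we treat the estimate at $s=s_\theta$.

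We use the following notation. The scalar product of vectors is $xy$, and $\|\cdot\|$ is the Euclidean or Hilbert norm, or the associated operator norm. Absolute values and positive parts are taken componentwise. Functions of $t$ are real, and $\hat u(\xi):=\int u(t)e^{-i\xi t}dt$. We put

$$\langle u,v\rangle_s:=\frac1{2\pi}\int|\xi|^{2s}\hat u(\xi)\hat v(-\xi)\,d\xi,\qquad [u]_s^2:=\langle u,u\rangle_s,$$

and $H^s:=\{u\in L^2(R):[u]_s<\infty\}$. For vector functions $[z]_s^2:=\sum_i[z_i]_s^2$, so that $[Cz]_s\le\|C\|\,[z]_s$ for a constant matrix $C$. By $\mathcal L$ we denote the continuous, compactly supported functions on $R$ with finitely many linear pieces. Their transforms are $O(\xi^{-2})$, so $\mathcal L\subset H^s$ for $0\le s<3/2$. The letters $\Gamma$ and $B$ denote the gamma and beta functions.

## 2. Absolute values in Sobolev spaces

For $u,v\in C_c^\infty(R)$ and $-1/2<s<0$, the classical formula for the transform of the Riesz kernel reads

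$$\langle u,v\rangle_s=c_s\iint\frac{u(t)v(t')}{|t-t'|^{1+2s}}\,dt\,dt',\qquad c_s:=\frac1{2\Gamma(-2s)\cos\pi s}=-\frac{\Gamma(1+2s)\sin\pi s}{\pi}. \tag{2.1}$$

If $u$ and $v$ have disjoint supports, both sides are holomorphic in $\operatorname{Re}s>-1/2$, and (2.1) holds throughout that half-plane. Note that $c_s>0$ for $1<s<3/2$.

We start with a Hardy inequality. For orders below $1$, the half-line case is due to Bogdan and Dyda [3], and the passage to an interval with the weight below appears in Loss and Sloane [9]. We give a proof that covers the orders needed here.

**LEMMA 2.1** (Hardy inequality). *Let $J=(a,b)$, $\delta(t)=(t-a)(b-t)/(b-a)$ and $\tau=\log\frac{t-a}{b-t}$, or else let $J=(0,\infty)$, $\delta(t)=t$ and $\tau=\log t$. Let $s>0$ and $u\in C_c^\infty(J)$, and define $W$ by $u(t)=\delta(t)^{s-1/2}W(\tau)$. Then*

$$[u]_s^2=\frac1{2\pi}\int\sigma_s(\xi)\hat W(\xi)\hat W(-\xi)\,d\xi\ \ge\ \sigma_s(0)\int_Ju^2\delta^{-2s}dt, \tag{2.2}$$

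*where $\sigma_s(\xi):=\pi^{-1}\Gamma(s+\frac12+i\xi)\Gamma(s+\frac12-i\xi)\cosh\pi\xi$.*

*Proof.* In both cases

$$dt=\delta\,d\tau,\qquad t-t'=\sqrt{\delta(t)\delta(t')}\;2\sinh\frac{\tau-\tau'}2.$$

Suppose first that $-1/2<s<0$. By (2.1), $\langle u,u\rangle_s$ is the quadratic form in $W$ of convolution with the integrable kernel $c_s|2\sinh(\tau/2)|^{-1-2s}$. Taking $e^{-\tau}$ as the variable of integration and using the reflection formula, we get

$$\int_0^\infty \frac{e^{i\xi\tau}\,d\tau}{(2\sinh\frac\tau2)^{1+2s}}=B(s+\tfrac12-i\xi,-2s)=\frac{\Gamma(-2s)}\pi\,|\Gamma(s+\tfrac12+i\xi)|^2\cos\pi(s+i\xi).$$

Adding the same expression for $-\xi$ and multiplying by $c_s$ shows that the kernel has transform $\sigma_s$. This proves the equality in (2.2) for $-1/2<s<0$.

Now keep $u$ fixed and let $s$ be complex. Locally uniformly in $\operatorname{Re}s>-1/2$, the function $\sigma_s$ grows at most polynomially by Stirling's formula, while $\hat W$ decreases rapidly. Both sides of the equality are therefore holomorphic, and it persists for $s>0$.

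For $s>0$ the product formulas for $\Gamma$ and $\cosh$ give

$$\frac{\sigma_s(\xi)}{\sigma_s(0)}=\prod_{k\ge0}\frac{1+\xi^2/(k+\frac12)^2}{1+\xi^2/(k+s+\frac12)^2}\ge1.$$

Since $\int W^2d\tau=\int u^2\delta^{-2s}dt$, the inequality follows. □

**THEOREM 2.2** (Best constant for the absolute value). *Let $1<s<3/2$ and $A_s:=\cot\frac{\pi(3-2s)}4$. Then*

$$[\,|f|\,]_s\le A_s[f]_s\quad\text{for all }f\in H^s. \tag{2.3}$$

*For each $A<A_s$ there is an $f$ such that $f,|f|\in C_c^\infty(R)$ and $[\,|f|\,]_s>A[f]_s$.*

*Proof.* Put $\rho:=-\sin\pi s\in(0,1)$ and $B_s:=B(s+\frac12,s+\frac12)$. Then

$$A_s^2=\frac{1+\rho}{1-\rho},\qquad c_sB_s=\rho\,\sigma_s(0). \tag{2.4}$$

For a bounded interval $J$, let $\delta_J$ be the quadratic polynomial $\delta$ of Lemma 2.1, regarded as a function on all of $R$. We claim that

$$\int_{R\setminus J}\frac{|\delta_J(t')|^{s-1/2}}{|t-t'|^{1+2s}}\,dt'=B_s\,\delta_J(t)^{-s-1/2}\quad\text{for }t\in J. \tag{2.5}$$

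By scaling we may take $J=(0,1)$. Put $X=t/(1-t)$ and $Y=t'/(t'-1)$. Then

$$|\delta_J(t')|=\frac Y{(Y-1)^2},\qquad |dt'|=\frac{|dY|}{(Y-1)^2},\qquad|t-t'|=\frac{(X+Y)(1-t)}{|Y-1|}.$$

The integral becomes

$$(1-t)^{-1-2s}\int_0^\infty \frac{Y^{s-1/2}\,dY}{(X+Y)^{1+2s}}=(1-t)^{-1-2s}B_sX^{-s-1/2},$$

which is (2.5).

Let $J_1,\dots,J_k$ be disjoint bounded open intervals, and let $0\le f_j\in C_c^\infty(J_j)$. Let $u$ be the sum of some of the $f_j$, and $v$ the sum of the others. Define $\delta:=\delta_{J_j}$ on $J_j$. For $t'\in J_l$ and $l\ne j$,

$$\delta(t')\le\operatorname{dist}(t',R\setminus J_l)\le\operatorname{dist}(t',J_j)\le|\delta_{J_j}(t')|. \tag{2.6}$$

Insert into (2.1) the inequality

$$2u(t)v(t')\le u(t)^2\Big(\frac{\delta(t')}{\delta(t)}\Big)^{s-1/2}+v(t')^2\Big(\frac{\delta(t)}{\delta(t')}\Big)^{s-1/2},$$

with $t$ in the support of $u$ and $t'$ in that of $v$. Using (2.6), (2.5), (2.4) and Lemma 2.1, we obtain

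$$2\langle u,v\rangle_s\le c_sB_s\sum_j\int f_j^2\delta^{-2s}dt\le\rho\sum_j[f_j]_s^2\le\rho\,([u]_s^2+[v]_s^2).$$

The last step holds because $\langle f_j,f_l\rangle_s\ge0$ for $j\ne l$, by (2.1). Consequently

$$[u+v]_s^2\le(1+\rho)([u]_s^2+[v]_s^2)\le A_s^2\,[u-v]_s^2. \tag{2.7}$$

Now let $f\in\mathcal L$, and let $J_j$ be the components of $\{f\neq0\}$. Let $f_j$ equal $|f|$ on $J_j$ and zero elsewhere, so that $f_j\in\mathcal L$. Contracting $f_j$ toward the midpoint of $J_j$ and then mollifying approximates it in $H^s$ by nonnegative members of $C_c^\infty(J_j)$. Hence (2.7) holds for $u=f_+$ and $v=(-f)_+$. This is (2.3) for $f\in\mathcal L$.

The space $\mathcal L$ is dense in $H^s$. Indeed, the transforms of the linear interpolants of a function in $C_c^\infty$ converge pointwise as the mesh tends to zero, and they are uniformly $O((1+\xi^2)^{-1})$. Since $f\mapsto|f|$ is continuous in $L^2$, Fatou's lemma extends (2.3) to $H^s$.

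To prove sharpness, fix a nonzero $\chi\ge0$ in $C_c^\infty(R)$ and put $W(\tau):=\chi(\tau/L)$. Let $u(t):=t^{s-1/2}W(\log t)$ for $t>0$, let $u(t):=0$ otherwise, and let $v(t):=u(-t)$. As $L\to\infty$, (2.2) gives $[u]_s^2/\int W^2\to\sigma_s(0)$, while (2.1) gives

$$\frac{\langle u,v\rangle_s}{\int W^2}=\frac{c_s}{\int W^2}\iint\frac{W(\tau)W(\tau')\,d\tau\,d\tau'}{(2\cosh\frac{\tau-\tau'}2)^{1+2s}}\to c_s\int\frac{d\tau}{(2\cosh\frac\tau2)^{1+2s}}=c_sB_s.$$

Thus $\langle u,v\rangle_s/[u]_s^2\to\rho$. For $f:=u-v$ we have $|f|=u+v$, and so $[\,|f|\,]_s/[f]_s\to A_s$. □

The next lemma is the adaptive partition argument of Birman and Solomyak [1], written for vector functions.

**LEMMA 2.3** (Interpolation). *Let $1<s<3/2$, $x\in\mathcal L^n$, and let $m\ge1$ be an integer. There is a partition of $[0,1]$ into at most $2m$ intervals for which the linear interpolant of $x$ has error at most $g_sm^{-s}[x]_s$, where $g_s^2:=\int|e^{iu}-1|^2|u|^{1-2s}du<\infty$.*

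*Proof.* Define a nonatomic measure by

$$\nu(J):=\int_J\int_R\|x'(t)-x'(u)\|^2|t-u|^{1-2s}du\,dt.$$

By Plancherel's theorem $\nu(R)=g_s^2[x]_s^2$. Cut $[0,1]$ into $m$ intervals of equal measure, and cut it also at the points $j/m$. Let $J$ be one of the resulting intervals, $h\le1/m$ its length, and $p$ the mean of $x'$ on $J$. By the Cauchy–Schwarz inequality, the squared error on $J$ is at most

$$h\int_J\|x'-p\|^2dt=\frac12\int_J\int_J\|x'(t)-x'(u)\|^2du\,dt\le h^{2s-1}\nu(J)\le m^{-2s}\nu(R).\qquad\square$$

## 3. Linear complementarity problems

From now on $0<\theta<\pi/2$ and $\gamma:=\tan(\theta/2)\in(0,1)$. We use the modulus form of (1.1), which goes back to van Bokhoven [2]; see also [11]. Put $z:=x-(Mx+q)$. The conditions (1.1) say that $x=(|z|+z)/2$ and $Mx+q=(|z|-z)/2$. When $I+M$ is nonsingular, (1.1) is therefore equivalent to $x=z_+$ together with

$$z=C|z|+r,\qquad C:=(I+M)^{-1}(I-M),\qquad r:=-(I+C)q. \tag{3.1}$$

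Since $\cos\theta=(1-\gamma^2)/(1+\gamma^2)$, condition (1.2) says that $\|(I-M)y\|\le\gamma\|(I+M)y\|$ for all $y$. Hence $M\mapsto C$ is a bijection from $\mathcal M(\theta)$ onto the square matrices with $\|C\|\le\gamma$, and its inverse is $M=(I-C)(I+C)^{-1}$. The product $\gamma A_s$ increases with $s$ and equals $1$ at $s=s_\theta$.

The following absorption argument is of the kind used by Meyers [13] for elliptic equations.

**THEOREM 3.1** (Smoothness of solution paths). *Let $M\in\mathcal M(\theta)$ be of order $n$, let $q\in\mathcal L^n$, and let $x(t)$ solve $(M,q(t))$. Then $x\in\mathcal L^n$ and*

$$[x]_s\le\frac{[q]_s}{s_\theta-s}\quad\text{for }1<s<s_\theta. \tag{3.2}$$

*Proof.* Since $M$ is positive definite, $x(t)$ exists, is unique, and vanishes where $q(t)$ does. By [12, Lemma 3.1], each segment of the path $q$ splits into finitely many segments whose two endpoints lie in a common complementary cone. Convex combinations of the solutions at these endpoints are solutions at the intermediate points. Hence $x$ and $z$ belong to $\mathcal L^n$, and $[z]_s<\infty$.

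By (3.1) and Theorem 2.2, applied to each component,

$$[z]_s\le\gamma A_s[z]_s+(1+\gamma)[q]_s,\qquad[x]_s\le\tfrac12(1+A_s)[z]_s.$$

Put $\phi:=\pi(\frac32-s)\in(\theta,\pi/2)$, so that $A_s=\cot(\phi/2)$ and $\gamma A_s<1$. It follows that $[x]_s$ is at most $[q]_s$ times

$$\frac{(1+A_s)(1+\gamma)}{2(1-\gamma A_s)}=\frac{(\sin\frac\phi2+\cos\frac\phi2)(\sin\frac\theta2+\cos\frac\theta2)}{2\sin\frac{\phi-\theta}2}\le\frac1{\sin\frac{\pi(s_\theta-s)}2}\le\frac1{s_\theta-s}.\qquad\square$$

**THEOREM 3.2** (Upper bound on the number of pieces). *There is a constant $K_\theta$, depending only on $\theta$, such that for all sufficiently small $\varepsilon$,*

$$N_\theta(\varepsilon)\le K_\theta\Big(\frac{\log(1/\varepsilon)}\varepsilon\Big)^{1/s_\theta}.$$

*Proof.* Let $M\in\mathcal M(\theta)$, $\|q^2-q^1\|\le1$ and $1<s<s_\theta$. Let $\psi(t):=(1-|t-1|)_+$, and let $\chi\in\mathcal L$ equal $1$ on $[0,1]$. For $L\ge1$ the path

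$$q(t):=\chi(t/L)\,q^1+\psi(t)(q^2-q^1)$$

belongs to $\mathcal L^n$ and agrees on $[0,1]$ with the given segment. Since $[\chi(\cdot/L)]_s=L^{1/2-s}[\chi]_s$, we have $[q]_s\le2[\psi]_s$ for large $L$. Theorem 3.1 and Lemma 2.3 give

$$N_\theta(\varepsilon)\le2\left\lceil\Big(\frac{2g_s[\psi]_s}{(s_\theta-s)\,\varepsilon}\Big)^{1/s}\right\rceil.$$

Take $s=s_\theta-1/\log(1/\varepsilon)$. The factor $g_s[\psi]_s$ stays bounded as $\varepsilon\to0$, because $1<s_\theta<3/2$. Also $0<1/s-1/s_\theta\le1/\log(1/\varepsilon)$, so replacing the exponent $1/s$ by $1/s_\theta$ costs only a bounded factor. □

The last class considered in [12] is that of strictly diagonally dominant positive definite matrices. Under a uniform dominance assumption the exponent no longer depends on the conditioning. The hypothesis below holds whenever the absolute row and column sums of $I-M$ are at most $\beta$. The estimate for positive parts in the proof is an elementary case of those of Savaré [18].

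**PROPOSITION 3.3** (Diagonally dominant matrices). *If $\|\,|I-M|\,\|\le\beta<1$ and $\|q^2-q^1\|\le1$, then*

$$N(\varepsilon)\le2\big\lceil(2(1-\beta)^2\varepsilon)^{-2/3}\big\rceil.$$

*For $M=I$ of order $n\ge4\varepsilon^{-2/3}$, some segment of unit length has $N(\varepsilon)\ge(16\varepsilon)^{-2/3}$.*

*Proof.* Put $E:=I-M$. Then $M$ is positive definite, $z=Ex-q$ and $x=z_+$. Let $\ell_i$ be the largest absolute slope of $z_i$ on $[0,1]$. Then $\ell\le|E|\ell+|q^2-q^1|$, so $\|\ell\|\le1/(1-\beta)$.

Let $\mu_i$ be the atomic measure $|x_i''|$ on $(0,1)$, and let $V_i$ be its mass. Where $z_i>0$ we have $\mu_i=|z_i''|$. A component $[a,b]$ of $\{z_i\le0\}$ that lies in $(0,1)$ has

$$\mu_i([a,b])=z_i'(b+)-z_i'(a-)\le|z_i''|([a,b]).$$

There are at most two other components, and each has mass at most $\ell_i$. Hence $V\le|E|V+2\ell$, and $\|V\|\le2/(1-\beta)^2$.

The measure $\nu:=\sum_iV_i\mu_i$ has mass $\|V\|^2$. Cut $[0,1]$ at the $m$-quantiles of $\nu$ and at the points $j/m$. This gives at most $2m$ open intervals $J$, each of length at most $1/m$ and with $\nu(J)\le\|V\|^2/m$. The interpolation error of $x_i$ on $J$ is at most $\mu_i(J)/(4m)$, and $\sum_i\mu_i(J)^2\le\nu(J)$. The Euclidean error is therefore at most $\|V\|m^{-3/2}/4$, which gives the upper bound.

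For $M=I$ take $q_i(t)=(i/n-t)/\sqrt n$. An interval of length $h>(16\varepsilon)^{2/3}$ has $nh\ge4$, so its middle half contains at least $nh/4$ of the points $i/n$. Each corresponding component has error at least $h/(8\sqrt n)$ at the midpoint. The Euclidean error is then at least $h^{3/2}/16>\varepsilon$. □

## 4. Worst-case linear complementarity problems

We first show that, at the price of doubling the order, a triangular equation of the form (3.1) can be realized by a symmetric problem with the same $\theta$. Define isometries $U_\pm:R^k\to R^{2k}$ by

$$U_\pm y:=2^{-1/2}(y_1,\pm y_1,\dots,y_k,\pm y_k).$$

Their ranges are orthogonal complements, and $|U_-y|=U_+|y|$.

**LEMMA 4.1** (Symmetric and triangular realization). *Let $T$ be a strictly lower triangular $k\times k$ matrix with $\|T\|\le\gamma$, and let $y(t)=T|y(t)|+r(t)$ on $[0,1]$, with $r$ affine. Then*

$$x(t):=\tfrac12\big(U_-y(t)+U_+|y(t)|\big)$$

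*solves $(M,q(t))$ for some $M\in\mathcal M(\theta)$ and some affine $q$ with $\|q(1)-q(0)\|\le\|r(1)-r(0)\|/(1-\gamma)$. The matrix $M$ may be chosen symmetric. It may instead be chosen lower triangular with unit diagonal.*

*Proof.* Put $G:=U_-TU_+^{\top}$, which is strictly lower triangular, and let $C$ be either $G+G^{\top}$ or $G$. Since

$$(G+G^{\top})(U_+a+U_-b)=U_-Ta+U_+T^{\top}b,$$

both choices satisfy $\|C\|\le\gamma$ and $CU_+=U_-T$. Thus $z:=U_-y$ satisfies $z=C|z|+U_-r$, and $x=z_+$. By (3.1) we may take $M:=(I-C)(I+C)^{-1}$ and $q:=-(I+C)^{-1}U_-r$. □

The triangular matrix is a hidden $Z$-matrix in the sense of [12, (3.6)]. To see this, write $M=F+E$, where $F$ is a unit lower triangular $Z$-matrix and $E\ge0$ is strictly lower triangular. Then $F^{-1}\ge0$, so $Z_1:=I-F^{-1}E$ and $MZ_1=F-EF^{-1}E$ are $Z$-matrices. Moreover $Z_1^{-1}\ge0$, so $pZ_1>0$ for some $p\ge0$.

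The next example shows that the exact number of pieces in [12, Lemma 3.1] is exponential for every $\theta$. It uses the iterated folding familiar from neural networks [14].

*Example* 4.2. Let $y_1=2t-1$ and $y_{j+1}=\gamma|y_j|-(\gamma/2)^j$ for $j<k$. By induction, $y_j$ sweeps the interval with endpoints $\pm(\gamma/2)^{j-1}$ exactly $2^{j-1}$ times, so $|y_k|$ has $2^k$ linear pieces. Lemma 4.1 gives a symmetric problem of order $n=2k$ with $|y|=2U_+^{\top}x$. Its path has at least $2^{n/2}$ pieces. The absolute row sums of $C$ are at most $2\gamma$. For $\gamma<1/6$, those of $I-M=2C(I+C)^{-1}$ are thus at most $4\gamma/(1-2\gamma)<1$, and $M$ even satisfies the hypothesis of Proposition 3.3.

To reach the exponent $1/s_\theta$ we use instead the translates and dilates of a function that is nearly extremal in Theorem 2.2. The path is prescribed first, and the matrix is found afterwards.

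**THEOREM 4.3** (Lower bound for approximation from subspaces). *Let $0<\theta<\pi/2$ and $s_\theta<s<3/2$. There is a $c>0$, depending only on $\theta$ and $s$, with the following property. For every integer $d\ge1$ there are an $M\in\mathcal M(\theta)$ of order $n\le d^9/c$ and right-hand sides with $\|q^2-q^1\|\le1$ such that*

$$\max_{0\le t\le1}\operatorname{dist}(x(t),E)\ge c\,d^{-s} \tag{4.1}$$

*for every subspace $E\subset R^n$ of dimension at most $d$. The matrix may be chosen symmetric. It may instead be chosen unit lower triangular, and hence a hidden $Z$-matrix.*

*Proof.* All implied constants depend only on $\theta$ and $s$.

(i) *A path in Hilbert space.* Since $\gamma A_s>1$, Theorem 2.2 provides an $f$ with $f,|f|\in C_c^\infty(R)$ and

$$[f]_s<\gamma\,[\,|f|\,]_s. \tag{4.2}$$

Let $X:=X_1\oplus X_2$, where $X_1:=L^2(R\times[1,\infty),\,d\tau\,d\lambda/\lambda)$ and $X_2:=L^2((0,1),d\tau)$. Absolute values in $X$ are taken pointwise. With a constant $K>0$ to be chosen, define a continuous path $z=(z_1,z_2):[0,1]\to X$ by

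$$z_1(t)(\tau,\lambda):=\lambda^{1/2-s}f(\lambda(t-\tau)),\qquad z_2(t)(\tau):=K(t-\tau).$$

For a finite signed measure $\mu$ on $[0,1]$, Plancherel's theorem in $\tau$ gives

$$\Big\|\int z_1\,d\mu\Big\|^2=\frac1{2\pi}\int S_f(\xi)|\hat\mu(\xi)|^2d\xi, \tag{4.3}$$

where

$$S_f(\xi):=\int_1^\infty\lambda^{-1-2s}|\hat f(\xi/\lambda)|^2\frac{d\lambda}\lambda=|\xi|^{-1-2s}\int_0^{|\xi|}\eta^{2s}|\hat f(\eta)|^2d\eta. \tag{4.4}$$

The same formulas hold with $|z_1|$ and $|f|$ in place of $z_1$ and $f$.

(ii) *The path solves an equation with an affine right-hand side.* As $|\xi|\to\infty$, the last integral in (4.4) tends to $\pi[f]_s^2$, and likewise for $|f|$. By (4.2), $S_f(\xi)\le\gamma^2S_{|f|}(\xi)$ for all large $|\xi|$. Since $S_f$ is bounded, we can choose $K$ so that

$$\xi^4S_f(\xi)\le\gamma^2\big(\xi^4S_{|f|}(\xi)+4K^2\big)\quad\text{for all }\xi. \tag{4.5}$$

Let $\varphi\in C_c^\infty(0,1)$. Then $\int z_2\varphi''dt=0$ and $\int|z_2|\varphi''dt=2K\varphi$. Multiply (4.5) by $|\hat\varphi|^2/(2\pi)$, integrate, and use (4.3) with $d\mu=\varphi''dt$. The result is

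$$\Big\|\int z\,\varphi''dt\Big\|\le\gamma\,\Big\|\int|z|\,\varphi''dt\Big\|.$$

Therefore $\int|z|\varphi''dt\mapsto\int z\varphi''dt$ is a well-defined linear map of norm at most $\gamma$ on a subspace of $X$. Extend it by continuity to the closure of that subspace, and by zero on the orthogonal complement. Call the resulting operator $C$.

The continuous function $r:=z-C|z|$ satisfies $\int r\varphi''dt=0$ for every $\varphi$. Thus

$$z(t)=C|z(t)|+r(t),\qquad\|C\|\le\gamma,\qquad r\text{ affine on }[0,1]. \tag{4.6}$$

None of $z$, $C$, $r$ depends on $d$.

(iii) *The path is far from subspaces of dimension $d$.* Put $m:=2d$, and define $Q:R^m\to X$ by $Qa:=\sum_{j=1}^m a_jz(j/m)$. Since $\hat f$ is a nonzero entire function, (4.4) gives a $c_0>0$, independent of $m$, such that $S_f\ge c_0^2m^{-1-2s}$ on $[2\pi m,4\pi m]$. This interval is a period of $\sum_j a_je^{-ij\xi/m}$. Hence (4.3) yields

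$$\|Qa\|\ge c_0m^{-s}\|a\|.$$

Let $\Pi$ be the orthogonal projection onto a subspace $F\subset X$ of dimension at most $d$. The kernel of $\Pi Q$ has dimension at least $d$. Compute the Hilbert–Schmidt norm of $(I-\Pi)Q$ in the standard basis, and again in an orthonormal basis having $d$ vectors in that kernel. This gives

$$\sum_{j=1}^m\operatorname{dist}(z(j/m),F)^2\ge d\,c_0^2m^{-2s}.$$

Consequently

$$\max_t\operatorname{dist}(z(t),F)\ge\omega:=c_0(2d)^{-s}/\sqrt2. \tag{4.7}$$

(iv) *Passage to finite dimension.* Fix an integer $b$ such that $z_1(t)$ vanishes for $|\tau|>b$, for all $t\in[0,1]$. For an integer $p\ge2$, tile $[-b,b]\times[1,p]$ by squares of side $p^{-2}$, and tile $(0,1)$ by intervals of length $1/p$. Let $Y\subset X$ be the span of the indicator functions of these tiles, and let $P$ be the orthogonal projection onto $Y$. The normalized indicators identify $Y$ with a Euclidean space of dimension $O(p^5)$, in which absolute values are componentwise.

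The part of $z_1(t)$ with $\lambda>p$ has norm $O(p^{-s})$. On the tiled rectangle, which has measure $O(\log p)$, the gradient of $z_1(t)$ in $(\tau,\lambda)$ is $O(p^{1/2})$. Finally, $z_2(t)$ has slope $-K$ in $\tau$. It follows that $\|(I-P)z(t)\|=O(1/p)$, uniformly in $t$.

Define $y^0:=0$ and $y^j:=PC|y^{j-1}|+Pr$ for $1\le j\le p$. By (4.6),

$$y^j-z=PC(|y^{j-1}|-|z|)-(I-P)z,$$

so $\|y^j-z\|\le\gamma^j\|z\|+O(1/p)$. The average $\bar y:=p^{-1}\sum_{j=1}^py^j$ therefore satisfies $\|\bar y-z\|=O(1/p)$. Choose $p=O(d^s)$ so that

$$\|\bar y(t)-z(t)\|\le\omega/2\quad\text{for all }t. \tag{4.8}$$

The stacked vector $y:=p^{-1/2}(y^1,\dots,y^p)$ solves

$$y=T|y|+p^{-1/2}(Pr,\dots,Pr),$$

where $T$ has the restriction of $PC$ to $Y$ in each block just below the diagonal, and zeros elsewhere. This $T$ is strictly lower triangular, and $\|T\|\le\gamma$. Lemma 4.1 now gives a problem of either of the two required kinds, of order $O(p^6)=O(d^9)$, with

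$$\|q(1)-q(0)\|\le L:=1+\|r(1)-r(0)\|/(1-\gamma).$$

Its solution satisfies $y=2U_-^{\top}x$, and the map $y\mapsto\bar y$ has norm $1$. Hence $\bar y(t)=2\Lambda x(t)$ for a linear map $\Lambda:R^n\to X$ with $\|\Lambda\|\le1$.

If $\dim E\le d$, then (4.7) with $F=\Lambda E$, together with (4.8), gives $\max_t\operatorname{dist}(x(t),E)\ge\omega/4$. Dividing $q$, and hence $x$, by $L$ proves (4.1). □

**COROLLARY 4.4** (Sharpness of the exponents). *Let $0<\theta<\pi/2$. Then (1.3) holds. Moreover, for $s_\theta<s<3/2$ there is no constant $K$ such that $[x]_s\le K[q]_s$ for all $n$, all $M\in\mathcal M(\theta)$ of order $n$, and all $q\in\mathcal L^n$. Both statements remain true if $\mathcal M(\theta)$ is restricted to its symmetric members, or to its hidden $Z$-matrices.*

*Proof.* Let $s_\theta<s<3/2$. In each of the three classes, Theorem 4.3 gives $D_\theta(\varepsilon)>d$ whenever $cd^{-s}>\varepsilon$. Hence

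$$\liminf_{\varepsilon\to0}\frac{\log D_\theta(\varepsilon)}{\log(1/\varepsilon)}\ge\frac1s.$$

Let $s\downarrow s_\theta$, and use $D_\theta\le N_\theta+1$ and Theorem 3.2. This gives (1.3).

If $[x]_s\le K[q]_s$ held throughout one of the classes for some $s\in(s_\theta,3/2)$, the proof of Theorem 3.2 would give $N(\varepsilon)=O(\varepsilon^{-1/s})$ uniformly in that class. This contradicts (1.3). □

A piecewise polynomial path with $m$ pieces of degree at most $k$ lies in a subspace of dimension at most $m(k+1)$. By Theorem 4.3, neither pieces of higher degree nor a basis adapted to the problem can lower the exponent $1/s_\theta$ attained by linear interpolation.
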